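# The Power Lost by the Best Exact Randomization Test with Normal Errors and Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much power a two-arm experiment must give up for its test to be exact in the randomization model, when both the design and the test may be chosen freely. The response is linear in $p$ observed covariates, with a treatment effect of order $n^{-1/2}$ and an independent normal unobserved component. Power is taken in the worst case over the covariate coefficients. The benchmark is the analysis-of-covariance $t$-test with an allocation orthogonal to the covariates. For normal covariates and $1\le p=o(n)$, we prove that the least shortfall from this benchmark is asymptotic in probability to an explicit multiple of
$$\frac{c^2p}{n^3}+\frac{c^2(c^2-3)^2}{6n^3}+\frac{p}{en}\,4^{-n/p},$$
where $c$ is the normal critical value. The last term takes over near $p=n/\log_2 n$.

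Rerandomization with an explicit threshold attains this value. In the same setting, complete randomization and pairwise matching fall short by at least a multiple of $p/n$ and $1/n$ respectively, whichever exact test is used. The lower bound also has a version for arbitrary fixed covariates with vanishing leverages.

## 1 Introduction

This paper concerns the highest power available to an experimenter who insists on randomization inference. There are $n$ *subjects*, whose *covariates* are known before the experiment. A *design* is a distribution on the *allocations* of subjects to treatment and control.

Krieger, Azriel, Sklar and Kapelner (2020) compare several designs by the power of the randomization test. They recommend rerandomization with a low threshold, and warn that the best-balanced allocations can be too few and too dependent. Their comparison suggests a question: how close is rerandomization to the best of *all* designs and exact tests, and how close is that best to the model-based test?

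First-order theory cannot separate the good designs. It gives the power of the permutation test (Hoeffding, 1952), its extension to nonuniform permutation laws (Kim and Kim, 2026), and the behavior of rerandomization (Morgan and Rubin, 2012; Wang and Li, 2022; Branson, Li and Ding, 2022). The closest higher-order result we know is that of Bickel and van Zwet (1978). For normal samples without covariates, they show that the permutation test and the $t$-test differ in power by $o(1/n)$. We find the leading term of that difference, and of its analogue for the optimal design with $o(n)$ normal covariates.

Section 2 sets up the problem and Section 3 describes the results. Section 4 compares common designs and Section 5 concludes. The formal statements and all proofs are in the Appendix.

## 2 Formulation

Let $n$ be even and let $w\in\{-1,+1\}^n$ be the allocation. The response is
$$y=\beta w+\vartheta+z, \tag{1}$$
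where $\vartheta$ is an unknown vector in the span of $\mathbf 1$ and $p$ covariates. This span is assumed to have dimension $p+1$. Let $H$ be the projection onto it, and put $P=I-H$ and $d=n-p-1$. The *leverages* $h_i=H_{ii}$ have mean $\bar h=(p+1)/n$. The *imbalance* of $w$ is
$$s_w=\|Hw\|^2/n .$$
When the arms have equal size, $(n-1)s_w$ is the Mahalanobis distance of Morgan and Rubin (2012).

A design $\mu$ is any distribution on $\{-1,+1\}^n$, and it may depend on the covariates. It has the *mirror property* if $\mu(w)=\mu(-w)$. The balanced complete randomization design (BCRD) is uniform on $\mathbb W_{FB}=\{w:w^\top\mathbf 1=0\}$. *Rerandomization with threshold $a$* is uniform on $\{w\in\mathbb W_{FB}:s_w\le a\}$, and $N$ denotes the size of this set.

A test $\varphi(w,y)\in[0,1]$ is *exact* for $\mu$ if
$$\int\varphi(w,y)\,d\mu(w)\le\alpha\quad\text{for every } y. \tag{2}$$
This is validity under the sharp null hypothesis when the allocation is the only source of randomness. It covers randomization tests with any statistic, and their valid Monte Carlo versions.

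Two such tests matter here. The *adjusted test* ranks the allocations of the design by their partial correlation with $y$ given the covariates. The *differences-in-means test* ranks them by $w^\top y$. Each rejects on the top fraction $\alpha$, randomizing at the boundary.

Write $\gamma=\sqrt n\beta$. Let $\pi_d(g)$ be the power of the one-sided level $\alpha$ $t$-test with $d-1$ degrees of freedom and noncentrality $g$. Under normal errors, analysis of covariance has power $\pi_d(\gamma\sqrt{1-s_w})$, so its ideal value is $\pi_d(\gamma)$. We study the *shortfall* and its optimum,
$$\mathcal D(\mu,\varphi)=\pi_d(\gamma)-\inf_\vartheta\int \mathbb E\,\varphi(w,\beta w+\vartheta+z)\,d\mu(w),\qquad \mathcal D^*=\inf_{\mu,\varphi}\mathcal D(\mu,\varphi), \tag{3}$$
where the last infimum runs over all designs and exact tests. Throughout,
$$c=\Phi^{-1}(1-\alpha),\qquad \kappa=\tfrac12\gamma\,\phi(c-\gamma).$$
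One additional subject raises the power by about $\kappa/n$. Hence $n\mathcal D/\kappa$ expresses a shortfall as a number of subjects, in the manner of Hodges and Lehmann (1970).

## 3 Results

The first assumption below is always in force. The other two are alternative conditions on the covariates.

**Assumption 3.1** (Normal unobserved component). $z\sim\mathcal N(0,I)$, and $\alpha\in(0,1/2)$ and $\gamma>0$ are fixed as $n\to\infty$.

**Assumption 3.2** (No dominant subject). The covariates are fixed and $\max_i h_i\to0$.

**Assumption 3.3** (Normal covariates). The subjects' covariate vectors are independent draws from a nonsingular normal law, independent of $z$, and $p=o(n)$. Power is computed given the covariates.

We begin with what no design can avoid. Under Assumption 3.2,
$$\mathcal D^*\ \ge\ (1-o(1))\,\kappa\Big\{\underbrace{\frac{c^2}{2n^2}\sum_i(h_i-\bar h)^2}_{\text{I}}+\underbrace{\frac{c^2(c^2-3)^2}{6n^3}}_{\text{II}}+\underbrace{\min_w s_w}_{\text{III}}\Big\}-o(n^{-3}). \tag{4}$$
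The $t$-test would be a randomization test if allocations could be drawn uniformly from a sphere orthogonal to the covariates (Lehmann and Stein, 1949; see also Koning and Hemerik, 2022). The three terms measure three ways in which signs fail to imitate that sphere.

- On the sphere, coordinate $i$ has variance proportional to $1-h_i$, whereas $w_i^2=1$. This gives (I).
- On the sphere, a coordinate has kurtosis near 3, whereas a sign has kurtosis 1. This gives (II).
- A vector of signs need not be orthogonal to the covariates. This gives (III).

Theorem A.1 proves (4) by constructing one critical value that bounds all designs at once. The dual bound behind it is standard, and appears in coding theory as the meta-converse (Polyanskiy, Poor and Verdú, 2010). The work lies in choosing the critical value.

We next turn to rerandomization under Assumption 3.3. Put
$$\Gamma=\frac{c^2p}{n^3}+\frac{c^2(c^2-3)^2}{6n^3},\qquad a_0=\frac{p}{en}4^{-n/p}.$$
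Suppose that $p\ge1$, that $a=o(p/n)$, and that the expected number of accepted allocations is at least $n^4e^{p^2/n}$. Theorem A.3 shows that the adjusted test then has shortfall
$$\mathcal D=(1+o_P(1))\,\kappa\Big\{\Gamma+\frac{p}{p+2}\,a\Big\}. \tag{5}$$
So in this range, dependence among the accepted allocations costs nothing beyond the unavoidable terms (I) and (II).

Lowering the threshold to the end of this range gives our main result, Theorem A.4. For $1\le p=o(n)$,
$$\boxed{\ \mathcal D^*=(1+o_P(1))\,\kappa\,(\Gamma+a_0)\ } \tag{6}$$
and rerandomization with the adjusted test attains this value. Without covariates, BCRD attains $\mathcal D^*=\kappa c^2(c^2-3)^2/(6n^3)+o(n^{-3})$.

The factor $4^{-n/p}$ is the familiar scale of random vector balancing (Karmarkar, Karp, Lueker and Odlyzko, 1986; Turner, Meka and Rigollet, 2020). We borrow the second moment method from that literature. Here it must also deliver the mean squared correlation of accepted pairs, with error $o(p/n^3+a)$.

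The adjustment is not always needed. Suppose that $p=o(n/\log n)$, that $a=n^{-8}$, and that the covariates' contribution to the response has bounded variance. Then the differences-in-means test has power at least that of the adjusted test, up to $o(n^{-3})$ (Corollary A.4.1).

## 4 Comparison of Designs

Under Assumption 3.3 with $p\ge1$, every exact test loses at least about $p$ subjects under BCRD. Under pairwise matching it loses at least about $c^2/2$ subjects (Corollary A.4.2). The table evaluates these leading terms and those of (6) at $n=1000$ and $\alpha=0.05$. The entries are values of asymptotic formulas, in subjects, and are not simulations.

| $p$ | Optimum, (I) + (II) | Optimum, (III) | Matching, at least | BCRD, at least |
|---|---|---|---|---|
| 1 | $2.7\times10^{-6}$ | negligible | 1.35 | 1 |
| 10 | $2.7\times10^{-5}$ | negligible | 1.35 | 10 |
| 100 | $2.7\times10^{-4}$ | $3.5\times10^{-5}$ | 1.35 | 100 |
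| 200 | $5.4\times10^{-4}$ | $7.2\times10^{-2}$ | 1.35 | 200 |

Terms (I) and (III) are equal when $n/p=\log_2 n-\log_2(c\sqrt e)$. With fewer covariates, the optimum is limited by the unequal leverages. With more, it is limited by the scarcity of balanced allocations.

## 5 Discussion

In the normal model, exactness costs very little provided the design is chosen well. The optimum requires no machinery beyond rerandomization, which supports the recommendation of Krieger et al. (2020).

Equation (5) also says how low the threshold should be. Suppose that $1\le p\le(1-\varepsilon)n/\log_2 n$ for a fixed $\varepsilon>0$. Among the thresholds covered by (5), the asymptotically optimal ones are exactly those with $a=o(p/n^3)$. On the Mahalanobis scale this is $o(p/n^2)$.

### 5.1 Further Research

We prove attainment only for normal covariates. We expect (4) to be sharp for other smooth covariate distributions.

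Our results ignore computation, since the test ranks all accepted allocations. For fixed $p$ an optimal threshold can have polynomially small acceptance probability, but for large $p$ rejection sampling is impractical. It would be useful to know whether a search method such as greedy pair switching attains (6). The case of $p$ proportional to $n$ is also left open.

## References

Atkinson, K. and Han, W. (2012). *Spherical Harmonics and Approximations on the Unit Sphere.* Springer.

Bickel, P. J. and van Zwet, W. R. (1978). Asymptotic expansions for the power of distributionfree tests in the two-sample problem. *Ann. Statist.* 6, 937–1004.

Branson, Z., Li, X. and Ding, P. (2022). Power and sample size calculations for rerandomization. arXiv:2201.02486.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* 41, 783–801.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.

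Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Karmarkar, N., Karp, R. M., Lueker, G. S. and Odlyzko, A. M. (1986). Probabilistic analysis of optimum partitioning. *J. Appl. Probab.* 23, 626–645.

Kim, Y. and Kim, I. (2026). When do generalized permutation tests achieve optimal power? A dispersion characterization. arXiv:2606.00578.

Koning, N. W. and Hemerik, J. (2022). More efficient exact group-invariance testing: using a representative subgroup. arXiv:2202.00967.

Krieger, A. M., Azriel, D., Sklar, M. and Kapelner, A. (2020). Improving the power of the randomization test. arXiv:2008.05980.

Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. *Ann. Math. Statist.* 20, 28–45.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Ann. Statist.* 40, 1263–1282.

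Polyanskiy, Y., Poor, H. V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* 56, 2307–2359.

Turner, P., Meka, R. and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. *Conference on Learning Theory.*

Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. *Ann. Statist.* 50, 3439–3465.

## A Technical Results and Proofs

We use the following notation. The constant $C$ may change from line to line and may depend on $\alpha$ and $\gamma$.

| Expression | Description |
|---|---|
| $Z$ | A standard normal vector in the range of $P$, which has dimension $d$ |
| $u_w=Pw/\lVert Pw\rVert$ | The residual direction of an allocation |
| $\gamma_w=\gamma\sqrt{1-s_w}$ | Its effective signal |
| $\ell_g(t)=e^{gt-g^2/2}$, $\ell=\ell_\gamma$ | Normal likelihood ratios; $\phi(c)\ell'(c)=2\kappa$ |
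| $L_w=\ell_{\gamma_w}(u_w^\top Z)$ | The density of $\beta Pw+Z$ relative to $Z$ |
| $T_w=\sqrt d\,u_w^\top Z/\lVert Z\rVert$ | The scaled partial correlation |
| $c_d$ | The upper $\alpha$ quantile of $T_w$; the $t$-test rejects when $T_w>c_d$ |
| $\delta_i=h_i-\bar h$, $\Xi=\sum_i\delta_i^2$ | Leverage deviations; $\Xi\le n$ |
| $He_j$ | Hermite polynomials; $He_3(c)=c(c^2-3)$ |
| $\Gamma_X=c^2\Xi/(2n^2)+He_3(c)^2/(6n^3)$ | Terms (I) and (II) of (4) |
| $f_d(t)=C_d(1-t^2)^{(d-3)/2}$ | The density of a coordinate on $S^{d-1}$; $C_d\sim\sqrt{d/2\pi}$ |
| $G_j$ | The Gegenbauer polynomial of $S^{d-1}$ with $G_j(1)=1$ |

We also use three standard facts (Janson, 1997; Atkinson and Han, 2012).

**(F1)** A polynomial $Q$ of degree at most $j$ in normal variables satisfies $\|Q\|_q\le(q-1)^{j/2}\|Q\|_2$ for $q\ge2$. Separating the radius gives the same bound for a spherical harmonic of degree $j$.

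**(F2)** Let $Q(x)=\langle A,x^{\otimes j}\rangle$ be harmonic, that is, let the symmetric tensor $A$ be traceless. Then $\mathbb EQ(Z)^2=j!\|A\|^2$, and for a unit vector $u$,
$$\mathbb E\big[Q(Z)\mid \|Z\|,u^\top Z\big]=Q(u)\,\|Z\|^jG_j(u^\top Z/\|Z\|).$$
Harmonics of different degrees are orthogonal. Taking the harmonic part is an orthogonal projection of tensors. For $\theta$ uniform on the sphere, $\mathbb E\,G_j(u^\top\theta)G_j(u'^\top\theta)=G_j(u^\top u')/\nu_j$, where $\nu_j\sim d^j/j!$.

**(F3)** $G_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,Y)^j$ with $Y\sim f_{d-1}$. Hence $d^{j/2}G_j(t/\sqrt d)\to He_j(t)$ coefficientwise. Also $|G_j|\le1$, and $|G_j(t)|\le C(t^8+d^{-4})$ for all $j\ge8$.

**Theorem A.1.** *Under Assumptions 3.1 and 3.2, let $b_n\to0$ be nonnegative. Uniformly over designs and exact tests,*
$$\mathcal D(\mu,\varphi)\ge(1-o(1))\,\kappa\Big\{\Gamma_X+\int\min(s_w,b_n)\,d\mu\Big\}-o(n^{-3}).$$

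Equation (4) is the case $b_n=\min_w s_w$. This minimum is at most the average of $s_w$ over all sign vectors, which is $\bar h\to0$.

*Proof.* **Step 1: a dual bound.** The worst-case power is at most its average over $\vartheta\sim\mathcal N(0,\tau^2H)$. Under this prior $Hy\sim\mathcal N(\beta Hw,(1+\tau^2)H)$, independently of $Py$. Replacing the mean $\beta Hw$ by zero changes the power by at most $\gamma/\tau$.

Averaging $\varphi$ over this centered law gives a test $\bar\varphi(w,Py)$ satisfying (2). We may increase it so that (2) holds with equality. For any integrable $k=k(Z)$, its power is
$$\mathbb E\int\bar\varphi L_w\,d\mu=\alpha\,\mathbb Ek+\mathbb E\int\bar\varphi\,(L_w-k)\,d\mu .$$
Letting $\tau\to\infty$, the worst-case power of $\varphi$ is at most
$$\int K_w\,d\mu,\qquad K_w=\alpha\,\mathbb Ek+\mathbb E(L_w-k)_+ . \tag{A1}$$

**Step 2: the critical value.** Let $k_0=\ell(c_d\|Z\|/\sqrt d)$. For $x$ in the range of $P$ we have $x_i=v_i^\top x$, where $v_i$ is the $i$th column of $P$ and $\|v_i\|^2=1-h_i$. The harmonic parts on this space of $\sum_i\delta_ix_i^2$ and $\sum_ix_i^4$ are
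$$Q_2(x)=\sum_i\delta_ix_i^2+\frac{\Xi}{d}\|x\|^2,$$
$$Q_4(x)=\sum_i\Big\{x_i^4-\frac{6(1-h_i)}{d+4}x_i^2\|x\|^2+\frac{3(1-h_i)^2}{(d+2)(d+4)}\|x\|^4\Big\}.$$
By (F2), $\mathbb EQ_2(Z)^2\le2\Xi$ and $\mathbb EQ_4(Z)^2\le24\sum_{i,l}P_{il}^4\le24n$. We take $k=k_0+S$, where
$$S=\ell'(c)\Big\{\frac{c}{2n}Q_2(Z)-\frac{He_3(c)}{12n^2}Q_4(Z)\Big\}.$$
Then $\mathbb ES=0$ and $\mathbb ES^2\le\ell'(c)^2\Gamma_X\le C/n$.

Let $\chi=1$ if $L_w>k_0$ and $\chi=-1$ otherwise. Checking the two cases gives
$$K_w=J(\gamma_w)-\mathbb E[S;\,L_w>k_0]+\mathbb E\psi,\qquad \psi=(\chi S-|L_w-k_0|)_+, \tag{A2}$$
where $J(g)=\alpha\,\mathbb Ek_0+\mathbb E(\ell_g(U)-k_0)_+$ and $U=u_w^\top Z$. Since $T_w$ is independent of $\|Z\|$, we have $J(\gamma)=\pi_d(\gamma)$.

It suffices to bound $K_w$ along arbitrary sequences $w=w_n$ for which $s=s_w$ converges. Suppose first that the limit is positive. We have $S\to0$ and $k_0\to\ell(c)$ in $L^1$, and $g\mapsto\mathbb E(\ell_g(U)-\ell(c))_+$ is strictly increasing. So $K_w$ stays below $\pi_d(\gamma)$ by a constant, which is enough.

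Assume from now on that $s\to0$. Put $u=u_w$ and $\Lambda=\Xi/n^2+n^{-3}+s$. We show that
$$K_w\le\pi_d(\gamma)-\kappa(\Gamma_X+s)+o(\Lambda). \tag{A3}$$

**Step 3: the first two terms of (A2).** As $g\to\gamma$ and $d\to\infty$,
$$J'(g)=\mathbb E[(U-g)\ell_g(U);\,\ell_g(U)>k_0]\to\phi(c-\gamma).$$
Therefore $J(\gamma_w)=\pi_d(\gamma)-\kappa s+o(s)$.

Write $u=(w-q)/\sqrt{n(1-s)}$ with $q=Hw$ and $\|q\|^2=ns$. Since $w_i^2=1$ and $\sum_i\delta_i=0$, Cauchy–Schwarz gives
$$Q_2(u)=\Xi/d+O\big(\sqrt{\Xi s/n}+s\big).$$
For each $\varepsilon>0$ we also have $1/n\le\sum_iu_i^4\le(1+\varepsilon+o(1))/n+C_\varepsilon s^2$. The remaining terms of $Q_4(u)$ sum to $-(3+o(1))/n$. Hence
$$Q_2(u)/n=\Xi/n^2+o(\Lambda),\qquad Q_4(u)/n^2=-2/n^3+o(\Lambda).$$
By (F2) and (F3),
$$\mathbb E[Q_j(Z);\,L_w>k_0]=Q_j(u)\{\phi(c)He_{j-1}(c)+o(1)\},$$
because $\mathbb E[He_j(U);U>c]=\phi(c)He_{j-1}(c)$. It follows that $\mathbb E[S;L_w>k_0]=2\kappa\Gamma_X+o(\Lambda)$.

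**Step 4: the last term of (A2).** We first show that $S$ hardly depends on $U$. Let $A_j$ be the tensor of $Q_j$. Then
$$\|A_2u\|^2\le2\sum_i\delta_i^2u_i^2+2\Xi^2/d^2\le C(\Xi/n+s).$$
The leading part of $A_4$, contracted with $u$, has squared norm $\sum_{i,l}u_iu_lP_{il}^3$. This is at most 1, because $\sum_l|P_{il}|^3\le1$. Each of the other two parts is $O(1/d)$ times a symmetrized product of two matrices of operator norm at most 1. Their contractions therefore have norm $O(d^{-1/2})$. Applying (F2) to the harmonic polynomials $\partial_uQ_j$ gives $\mathbb E(\partial_uS)^2=O(\Lambda/n)$.

Write $Z=Uu+Z'$ and $S_0=\mathbb E[S\mid Z']$. The Gaussian Poincaré inequality gives $\mathbb E(S-S_0)^2=O(\Lambda/n)$. By (F1), outside an event of probability $O(n^{-8})$,
$$|S|\le n^{-1/4},\qquad |S-S_0|\le\varepsilon_n:=n^{1/4}\|S-S_0\|_2,\qquad \big|\|Z'\|^2/d-1\big|\le d^{-1/4}.$$
Here $\varepsilon_n^2=o(\Lambda)$. Since $\psi\le|S|$, the exceptional event contributes $O(n^{-4})$.

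Fix $Z'$ satisfying the last inequality. As a function of $U$, $\log(L_w/k_0)$ has derivative $\gamma+o(1)$ uniformly. It vanishes at a point $t_0=c+o(1)$. Moreover $k_0\ge(1-o(1))\ell(c)$. On the good event, $\psi$ thus vanishes unless $|U-t_0|=O(n^{-1/4})$, and there
$$\psi\le\big(\operatorname{sgn}(U-t_0)S_0+\varepsilon_n-(1-o(1))\ell'(c)|U-t_0|\big)_+ .$$
Integrating over $U$ and then over $Z'$,
$$\mathbb E\psi\le(1+o(1))\frac{\phi(c)}{2\ell'(c)}\,\mathbb E\big[(|S_0|+\varepsilon_n)^2+\varepsilon_n^2\big]+O(n^{-4})\le\kappa\Gamma_X+o(\Lambda).$$
This proves (A3). Integrating over $\mu$ in (A1) proves the theorem. ∎

For a design with $s_w<1$ on its support, define
$$M_j=\iint G_j(u_w^\top u_{w'})\,d\mu\,d\mu,\qquad M=M_2+M_4,\qquad M'=\sup_{j\ge6}M_j,$$
$$V=\frac{c^2}{2}M_2+\frac{He_3(c)^2}{24}M_4,\qquad \bar s=\int s_w\,d\mu .$$
Each $M_j$ is nonnegative by (F2). Under the mirror property it vanishes for odd $j$.

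**Theorem A.2.** *Under Assumption 3.1, fix $\varepsilon>0$. If $d$ is large enough and $a$ is small enough, then for every mirror design supported on $\{s_w\le a\}$ the adjusted test satisfies*
$$\mathcal D\le\kappa(V+\bar s)+\varepsilon(M+a)+C_\varepsilon(M^2+M').$$

*Proof.* The adjusted test $\varphi$ does not depend on $\vartheta$, and its power is $\mathbb E\int\varphi L_w\,d\mu$. We first replace $L_w$ by $L_w^\circ=\ell(u_w^\top Z)$ and call the result $\mathcal P^\circ$. Put
$$F(t)=\mathbb P(T_w>t),\qquad \Delta(t)=\mu\{w:T_w>t\}-F(t),\qquad \bar\ell(t)=\mathbb E\,\ell(t\|Z\|/\sqrt d).$$
The radius of $Z$ is independent of its direction, so
$$\mathcal P^\circ=\mathbb E\int\min(\alpha,F+\Delta)\,\bar\ell'\,dt,\qquad \pi_d(\gamma)=\int\min(\alpha,F)\,\bar\ell'\,dt .$$
Let $x(t)=|F(t)-\alpha|$. Since $\mathbb E\Delta(t)=0$, subtraction gives
$$\pi_d(\gamma)-\mathcal P^\circ=\int\mathbb E\big(\operatorname{sgn}(t-c_d)\Delta(t)-x(t)\big)_+\bar\ell'(t)\,dt. \tag{A4}$$

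Let $B_j(t)$ be the coefficients of $1\{T_w>t\}$ in the orthonormal system $\sqrt{\nu_j}\,G_j(T_w/\sqrt d)$. By (F2), $\Delta(t)=\sum_{j\ge1}B_j(t)Y_j$, where the $Y_j$ are orthogonal spherical harmonics with $\mathbb EY_j^2=M_j$. By (F3), $B_j(c_d)\to\phi(c)He_{j-1}(c)/\sqrt{j!}$. With $D=\Delta(c_d)$, Parseval's identity then gives
$$\mathbb ED^2\le\phi(c)^2V+o(M)+M',\qquad \mathbb E(\Delta(t)-D)^2\le(M+M')\,x(t).$$

On $|t-c_d|\le\varepsilon^2$, the positive part in (A4) is at most
$$\big(\operatorname{sgn}(t-c_d)D-(1-\varepsilon)x(t)\big)_++\frac{(\Delta(t)-D)^2}{4\varepsilon x(t)} .$$
We have $-F'\to\phi$ and $\bar\ell'\to\ell'$ locally uniformly. Changing variables to $x$, the first term contributes at most $(1+C\varepsilon)\ell'(c)\,\mathbb ED^2/(2\phi(c))$. The second contributes at most $C\varepsilon(M+M')$.

On $|t-c_d|>\varepsilon^2$, $x(t)$ is bounded below. Split $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ contains degrees 2 and 4. Then
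$$(|\Delta|-x)_+\le8\Delta_1^4/x^3+\Delta_2^2/(2x).$$
By (F1) and $\sum_jB_j(t)^2\le F(t)$, its mean is at most $C_\varepsilon(M^2+M')F(t)$. Also $\int F\bar\ell'\,dt=1$. Altogether,
$$\pi_d(\gamma)-\mathcal P^\circ\le\kappa V+C\varepsilon M+C_\varepsilon(M^2+M').$$

It remains to restore $L_w$. Let $\varphi_0=1\{T_w>c_d\}$. Then
$$\mathbb E\int\varphi_0(L_w^\circ-L_w)\,d\mu=\int\{\pi_d(\gamma)-\pi_d(\gamma_w)\}\,d\mu\le\kappa\bar s+\varepsilon a,$$
because $\pi_d'(g)\to\phi(c-\gamma)$ as $g\to\gamma$ and $d\to\infty$. Both $\varphi$ and $\varphi_0$ are threshold functions of $T_w$, so $\int|\varphi-\varphi_0|\,d\mu=|D|$. Also $\|L_w^\circ-L_w\|_2\le Ca$. By Cauchy–Schwarz, replacing $\varphi_0$ by $\varphi$ costs at most
$$Ca(M+M')^{1/4}\le\varepsilon a+C_\varepsilon a(M+M').$$
Take $a$ small and rescale $\varepsilon$. ∎

**Theorem A.3.** *Under Assumptions 3.1 and 3.3, let $p\ge1$, $a=o(p/n)$ and $\mathbb EN\ge n^4e^{p^2/n}$. Then $N/\mathbb EN\to1$ in probability, and rerandomization with the adjusted test satisfies (5). For $p=0$, BCRD with the adjusted test has $\mathcal D=\kappa\Gamma+o(n^{-3})$.*

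*Proof.* We use Lemmas A.3.1–A.3.3 below, and their notation. Put $\Lambda=(p+1)/n^3+a$. Products with $N^2$ are taken to be zero when $N=0$.

**Step 1: highly correlated pairs.** Consider the expected number of accepted ordered pairs with $|r|>1/2$, divided by $(\mathbb EN)^2$. Let $\epsilon=2^{-n/p}$.

The number of $w'$ with $|r|\ge1-\epsilon$ from a given $w$ is at most $2\exp(Cn\epsilon\log(1/\epsilon))$. This is at most $2e^{p^2/n}$, since $n/p\to\infty$. These pairs contribute at most $2e^{p^2/n}/\mathbb EN\le2n^{-4}$.

For the other pairs, Lemma A.3.1 shows that joint acceptance has probability at most $C\omega(r)(1-a)^{-n}$ times its value under independence. Here $(1-a)^{-n}=e^{o(n)}$.

- If $0.9\le|r|<1-\epsilon$, then $\omega(r)\le2^{n/2}$, while the fraction of such pairs is $O(2^{-0.7n})$.
- If $1/2<|r|<0.9$, then $\omega(r)=e^{o(n)}$, while the fraction of such pairs is at most $2e^{-n/16}$.

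Both contributions are exponentially small.

**Step 2: the remaining pairs.** Let $\mathbb E_a$ denote expectation under $\mathbb Q$ given $s,s'\le a$. Step 1 and Lemma A.3.1 give, for $|g|\le1$,
$$\mathbb E\Big[\frac{N^2}{(\mathbb EN)^2}\iint g(u_w^\top u_{w'})\,d\mu\,d\mu\Big]=(1+o(1))\,\tilde{\mathbb E}\,\mathbb E_a[\Theta\,g(\rho)]+O(n^{-4}). \tag{A5}$$
The factor $1+o(1)$ does not depend on $g$.

Put $\eta=a\sqrt{n/p}$, which tends to zero. Under $\mathbb Q$, $\zeta$ is $\sqrt{ss'}$ times a coordinate of a uniform point on $S^{p-1}$. So $\tilde r=\sqrt n\,r$ and $\tilde\zeta=\sqrt p\,\zeta/a$ are uniformly sub-Gaussian under $\tilde{\mathbb E}\,\mathbb E_a$. For $|r|\le1/2$,
$$\sqrt n\,|\rho-r|\le C\eta(|\tilde r|+|\tilde\zeta|),\qquad |\log\Theta|\le C\big(a+n|\rho^2-r^2|\big)\le C\eta(1+\tilde r^2+\tilde\zeta^2).$$
Hence $\|\Theta-1\|_2=O(\eta)$. Taking $g=1$ in (A5) gives $\mathbb EN^2/(\mathbb EN)^2\to1$, so $N/\mathbb EN\to1$ in probability.

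For $j=2,4,6$, the same bounds and (F3) give
$$\tilde{\mathbb E}\,\mathbb E_a[\Theta G_j(\rho)]=\tilde{\mathbb E}G_j(r)+O(\eta n^{-j/2}),$$
and the error is $o(a)$. They also give $\tilde{\mathbb E}\,\mathbb E_a[\Theta\rho^8]=O(n^{-4})$. Now Lemma A.3.2, (F3) and Markov's inequality yield
$$\mathbb E\big[(N/\mathbb EN)^2V\big]=\Gamma+o(\Lambda),\qquad M=O_P(\Lambda),\qquad M'=o_P(\Lambda). \tag{A6}$$

**Step 3: matching the bounds.** Theorem A.2 gives $\mathcal D\le\kappa(V+\bar s)+o_P(\Lambda)$. By Lemma A.3.3, Theorem A.1 applies in probability, through almost surely convergent subsequences. With $b_n=a$ it gives $\mathcal D\ge\kappa(\Gamma+\bar s)-o_P(\Lambda)$.

Thus the nonnegative variable $(N/\mathbb EN)^2V/\Lambda$ is at least $\Gamma/\Lambda-o_P(1)$. By (A6) its mean is $\Gamma/\Lambda+o(1)$. It therefore equals $\Gamma/\Lambda+o_P(1)$, and
$$\mathcal D=\kappa(\Gamma+\bar s)+o_P(\Lambda).$$

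**Step 4: the mean imbalance.** For $w\in\mathbb W_{FB}$, $s_w\sim\mathrm{Beta}(p/2,d/2)$. Writing $N(ta)$ for the count at threshold $ta$, we get $\mathbb EN(ta)/\mathbb EN=t^{p/2}e^{o(p)}$ for fixed $t\in(0,1)$.

Along subsequences with $p\to\infty$, Markov's inequality gives $N(ta)/N\to0$. Along subsequences with $p$ constant, Steps 1 and 2 apply to $ta$ as well, since a constant factor in $\mathbb EN$ is harmless. They give $N(ta)/N\to t^{p/2}$. In both cases $\bar s=ap/(p+2)+o_P(a)$, which proves (5).

When $p=0$ we have $s_w=0$ and $\rho=r$. Then (A6) follows directly from Lemma A.3.2, and Step 3 applies unchanged. ∎

**Lemma A.3.1.** *Under Assumption 3.3, take two unit vectors orthogonal to $\mathbf 1$ with inner product $r\in(-1,1)$. Let their images under $H$ have squared norms $s,s'$ and inner product $\zeta$. Their residual directions have inner product $\rho=(r-\zeta)/\sigma$, where $\sigma^2=(1-s)(1-s')$. Let $\mathbb Q$ be the law of $(s,s',\zeta)$ for two independent uniform unit vectors orthogonal to $\mathbf 1$. Then $(s,s',\zeta)$ has density with respect to $\mathbb Q$ equal to*
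$$\frac{f_d(\rho)}{\sigma f_{n-1}(r)}=\frac{C_d}{C_{n-1}}\,\omega(r)\,\Theta,\qquad \omega(r)=(1-r^2)^{-p/2},\quad \Theta=\frac1\sigma\Big(\frac{(1-\rho^2)_+}{1-r^2}\Big)^{(d-3)/2}.$$
*Moreover $\Theta\le\sigma^{-n}$.*

*Proof.* The centered covariates span a uniformly distributed $p$-dimensional subspace of $\mathbf 1^\perp$. So we may instead fix the subspace, draw two independent uniform vectors, and condition on their inner product $r$.

Before conditioning, $\rho\sim f_d$ is independent of $(s,s',\zeta)$, and $r=\zeta+\sigma\rho\sim f_{n-1}$. Bayes' formula gives the density, for every $r$ by continuity. The Gram matrix of the residuals is dominated by that of the original vectors. Comparing determinants gives $\sigma^2(1-\rho^2)\le1-r^2$, which bounds $\Theta$. ∎

**Lemma A.3.2.** *Let $r=w^\top w'/n$ for two independent draws from BCRD, and let $p=o(n)$. Let $\tilde{\mathbb E}$ be expectation under the law of $r$ reweighted by $\omega(r)1\{|r|\le1/2\}$. The normalizing constant tends to 1, and $\sqrt n\,r$ is uniformly sub-Gaussian under $\tilde{\mathbb E}$. Furthermore,*
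$$\tilde{\mathbb E}G_2(r)=\frac{2p+o(p+1)}{n^3},\qquad \tilde{\mathbb E}G_4(r)=\frac{4+o(1)}{n^3},\qquad \tilde{\mathbb E}G_6(r)=o(n^{-3}).$$

*Proof.* Hoeffding's (1963) inequality for sampling without replacement gives $\mathbb P(|r|>t)\le2e^{-nt^2/4}$. On $|r|\le1/2$ we have $1\le\omega\le e^{pr^2}$. This proves the first two claims.

Put $t_i=\tilde{\mathbb E}r^{2i}$. The hypergeometric central limit theorem then gives $n^it_i\to(2i-1)!!$. With (F3), this settles $G_6$.

We have $r=1-4j/n$ with probability proportional to $\binom{n/2}{j}^2$. The ratio of successive probabilities gives, for any function $f$,
$$\mathbb E\big[(1+r)^2f(r-2/n)\big]=\mathbb E\big[(1-r)^2f(r+2/n)\big].$$
Take $f=r^{2i-1}\omega(r)1\{|r|\le1/2\}$ for $i=1,2$. Terms near the cutoff are exponentially small, and Taylor expansion elsewhere gives
$$\mathbb E[rf]+\frac{2}{n^2}\mathbb E[rf'']=\frac1n\mathbb E[(1+r^2)f']+\frac{2}{3n^3}\mathbb E[(1+r^2)f''']+\mathcal R_i .$$
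The remainder is controlled by $n^{-4}|rf^{(4)}|+n^{-5}|f^{(5)}|$ at points within $2/n$ of $r$.

Now $\omega'=pr\omega/(1-r^2)$, $\omega''=\omega\{p+O(p^2r^2)\}$, and $|\omega^{(l)}|\le C_l\,\omega\,(\sqrt p+p|r|)^l$. Also $\omega$ changes by a bounded factor over a step of $2/n$. Hence $\mathcal R_1=O((p+1)/n^4)$ and $\mathcal R_2=O(n^{-4})$. Dividing by the normalizing constant, the two identities read
$$t_1+\frac{6p}{n^3}=\frac{1+(p+1)t_1+2pt_2}{n}+\frac{2p}{n^3}+o\Big(\frac{p+1}{n^3}\Big),$$
$$t_2+\frac{12}{n^3}=\frac{3t_1+(p+3)t_2}{n}+\frac{4}{n^3}+o(n^{-3}).$$
Using $t_2\sim3/n^2$, we solve them to get
$$t_1=\frac1d+\frac{2p+o(p+1)}{n^3},\qquad t_2=\frac{3}{d(d+2)}+\frac{4+o(1)}{n^3}.$$
The leading terms are the moments of $f_d$, under which $G_2$ and $G_4$ have mean zero. Both polynomials have leading coefficient $1+o(1)$, and the coefficient of $r^2$ in $G_4$ is $O(1/n)$. The result follows. ∎

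**Lemma A.3.3.** *Under Assumption 3.3, $\max_ih_i\to0$ and $\Xi=(2+o_P(1))p/n$ in probability.*

*Proof.* The case $p=0$ is trivial. Otherwise $\delta_i=(1-1/n)(B_i-\mathbb EB_i)$ with $B_i\sim\mathrm{Beta}(p/2,d/2)$. Write $B_i=\chi_p^2/(\chi_p^2+\chi_d^2)$, which is independent of its denominator. This gives $\mathbb E\delta_i^2\sim2p/n^2$ and $\mathbb E\delta_i^8\le Cp^4/n^8$. A union bound proves the first claim.

Apply Lemma A.3.1 to the first two coordinate vectors, centered and normalized, so that $r=-1/(n-1)$. Under $\mathbb Q$ we have $\sigma\to1$ and $\zeta=O_P(\sqrt p/n)$, so the density tends to 1 in probability. Thus the law of $(\delta_1,\delta_2)$ approaches the product law in total variation. The moment bound then shows that the exchangeable variables $n^2\delta_i^2/p$ have bounded variances and covariances tending to zero. Chebyshev's inequality completes the proof. ∎

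**Theorem A.4.** *Under Assumptions 3.1 and 3.3 with $p\ge1$, equation (6) holds. It is attained by rerandomization with the adjusted test and the threshold for which $\mathbb EN=n^4e^{p^2/n}$. For $p=0$, $\mathcal D^*=\kappa\Gamma+o(n^{-3})$, attained by BCRD.*

*Proof.* The case $p=0$ follows from Theorems A.1 and A.3. Let $p\ge1$ and $B\sim\mathrm{Beta}(p/2,d/2)$. For $a=o(p/n)$, Stirling's formula gives
$$\log\{2^n\,\mathbb P(B\le a)\}=\frac p2\log\frac{a}{a_0}+o(p)+O(\log n). \tag{A7}$$
The same expression equals $\log\mathbb EN$. By passing to subsequences we may treat two cases.

*Case $p\le\sqrt n$.* Here $a_0=o(n^{-3})$, so the lower bound is Theorem A.1 with Lemma A.3.3. By (A7), the stated threshold is below $n^{-4}$. Theorem A.3 gives the upper bound.

*Case $p>\sqrt n$.* Every $s_w$ is stochastically at least $B$, including for unequal arms. By (A7) and a union bound, $\min_ws_w\ge(1-o_P(1))a_0$. Theorem A.1 with $b_n=a_0$ and Lemma A.3.3 give the lower bound. By (A7), the stated threshold is $(1+o(1))a_0=o(p/n)$. Theorem A.3 gives the upper bound. ∎

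**Corollary A.4.1.** *Under Assumptions 3.1 and 3.3, let $1\le p=o(n/\log n)$ and rerandomize with $a=n^{-8}$. Fix $K$, and let $\bar\vartheta$ be the mean of the entries of $\vartheta$. Uniformly over $\|\vartheta-\bar\vartheta\mathbf 1\|\le K\sqrt n$, the differences-in-means test has power at least $\pi_d(\gamma)-(1+o_P(1))\kappa\Gamma$.*

*Proof.* By (A7), Theorem A.3 applies to this threshold. Accepted allocations satisfy $|w^\top\vartheta|/\sqrt n\le b:=K\sqrt{na}$. The power of any test at $\vartheta$ is
$$\mathbb E\int\varphi(w,\vartheta+z)\,\ell(w^\top z/\sqrt n)\,d\mu .$$
Replacing $z$ by $\vartheta+z$ inside $\ell$ changes this by a factor between $e^{-\gamma b}$ and $e^{\gamma b}$. By the Neyman–Pearson lemma, the differences-in-means test maximizes the modified expression among exact tests. Its power is therefore at least $e^{-2\gamma b}$ times that of the adjusted test, and $b=o(n^{-3})$. ∎

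**Corollary A.4.2.** *Under Assumptions 3.1 and 3.3 with $p\ge1$, every exact test has $\mathcal D\ge(1-o_P(1))\kappa p/n$ under BCRD. Under any pairwise matching design it has $\mathcal D\ge(1-o(1))\kappa c^2/(2n)$.*

*Proof.* Under BCRD, $\int s_w\,d\mu=p/(n-1)$ and $\mathbb E\int s_w^2\,d\mu=O(p^2/n^2)$. Truncation at $b_n=\sqrt{p/n}$ therefore removes $o_P(p/n)$, and Theorem A.1 applies.

Matched allocations lie in a subspace of dimension $n/2$. At $\vartheta=0$ their likelihood ratios depend only on the projection of $z$ onto that subspace. The bound (A1), with $k=k_0$ formed in that subspace, shows that the power is at most $\pi_{n/2}(\gamma)$. The classical expansion $\pi_d(\gamma)=\Phi(\gamma-c)-\kappa c^2/(2d)+o(1/d)$ (Hodges and Lehmann, 1970) completes the proof. ∎
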